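# Mesoscopic eigenvector dynamics: the planar master field and the stability of bulk eigenspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the eigenvectors of $\mathbf H_0+\varepsilon\mathbf P_t$ for $N^{-1/2}\ll\varepsilon\ll1$. Here $\mathbf H_0$ is a deterministic $N\times N$ matrix whose density of states is regular near a bulk energy, and $\mathbf P_t$ has independent Wigner increments. Perturbation theory fails in energy windows of width $\varepsilon^2$. We prove that the eigenvector dynamics in such windows has a universal limit, which is the master field of Yang–Mills theory on the plane. A closed sequence of forward and backward evolutions defines a rectilinear loop, and its local trace converges to the Wilson loop. It follows that the singular values of the overlap matrix of two windows have a universal law, whose moments are integrals of Wilson loops. For Gaussian noise, the overlap distance of Allez and Bouchaud has a finite universal limit, even with no margin between the windows, and we obtain the universal correction to Anderson's bound on the overlap of two Fermi seas. The same limits hold for Gaussian sample covariance matrices with $N\ll T\ll N^2$ observations and a regular, well-conditioned population spectrum.

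## 1. Introduction

When noise is added to a large symmetric matrix, each eigenvector spreads over many of its neighbours. The mean squared overlap between an old and a new eigenvector is well understood. Many questions, however, depend on the interference between different overlaps. Here are two of them.

The first is quantum fidelity. A state evolves under $\mathbf H_0$, and then backwards under $\mathbf H_1=\mathbf H_0+\varepsilon\mathbf P$. The return amplitude involves only squared overlaps. The spectrum of the echo operator, or an experiment with several reversals, involves cyclic products of arbitrarily many overlaps.

The second is the stability of eigenspaces, which matters for risk control and principal component analysis. Allez and Bouchaud [1] proposed to compare a space $V_0$ spanned by $P$ consecutive eigenvectors of $\mathbf H_0$ with a space $V_1$ spanned by $Q\ge P$ consecutive eigenvectors of $\mathbf H_1$. They use the singular values $s_1,\dots,s_P$ of the overlap matrix $G_{ij}=\langle\phi^1_i|\phi^0_j\rangle$, and the distance
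$$D(V_0,V_1)=-\frac1P\sum_i\ln s_i .$$
They expand these quantities to order $\varepsilon^2$. In the regime $N^{-1/2}\ll\varepsilon\ll1$, the expansion needs a margin between the edges of the two windows that is large compared with the width $\varepsilon^2$ of an eigenvector. It does not describe the directions that turn by a finite angle.

We show that both questions are governed by one object, the large-$N$ limit of two-dimensional Yang–Mills theory, known as the *master field* [3, 4]. One coordinate of the plane is the time of the Schrödinger equation. The other is the variance of the noise. Fermi's golden rule becomes the area law for a simple loop, and higher correlations of eigenvectors are given by loops with self-intersections. The number of levels in a window may tend to infinity arbitrarily slowly.

Mean squared overlaps were computed in [2, 5, 6], and [2] also addresses the perturbative formula for $D$ at a fixed margin. Single eigenvectors in our regime were studied in [7], and fourth moments of overlaps in the physics paper [8]. Two-resolvent local laws give the decorrelation of eigenvectors and the decay of the averaged echo [9, 10]. For fixed $\varepsilon$, mixed traces are determined by asymptotic freeness, and those of the two-matrix model were computed in [11].

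The idea that a diagonal matrix with a flat spectrum can replace a derivative comes from the Eguchi–Kawai reduction and its quenched form [12, 13]. The appearance of white noise at weak coupling is also classical [14]. To our knowledge, the identification of eigenvector dynamics with the master field and the resulting limit theorems for eigenspaces are new.

Section 2 introduces the scaling and the master field. Section 3 treats additive noise: first the scaling limit, then the singular values of $G$, then the overlap distance. Section 4 treats covariance matrices, and Section 5 lists open problems. The resolvent estimates are proved in the appendices.

## 2. Scaling regime and statistical tools

### 2.1. The scaled matrices

Let $\mathbf H_0$ be deterministic and self-adjoint, let $\lambda$ be a fixed energy, and let $\varepsilon=\varepsilon_N$. We assume the following throughout.

**Hypothesis (H).** *We have $\varepsilon\to0$ and $N\varepsilon^2\to\infty$. There are $h\in\mathbb R$ and $\rho>0$ such that*
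$$\frac1N\operatorname{Tr}(\mathbf H_0-\lambda-\varepsilon^2z)^{-1}\longrightarrow h+i\pi\rho\qquad(\Im z>0).$$
*The left side is bounded uniformly in $N$ and in $z=iy$, $y\ge1$.*

For example, the conditions on $\mathbf H_0$ hold if its eigenvalues are the quantiles of a bounded density that is positive and Hölder continuous near $\lambda$.

By *Gaussian noise* we mean that $\mathbf P_t$ is the GOE or GUE Brownian motion with off-diagonal variance $t/N$. In the real case $\mathbf H_0$ and its eigenvectors are taken real.

Each statement below involves finitely many values of $t$. By *Wigner noise* we mean that the increments between consecutive values are independent, and have independent entries on and above the diagonal. Their first two moments must be those of the Gaussian case. After multiplication by $\sqrt N$, each moment of the entries must be bounded uniformly. Gaussian noise is a special case.

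Set
$$\Gamma=2\pi\rho\varepsilon^2,\qquad M=2\pi\rho N\Gamma,\qquad c=\frac h{2\pi\rho}.$$
Thus $\Gamma$ is the golden-rule width, a window of that width contains about $M/2\pi$ levels, and $M\to\infty$. We measure energies in units of $\Gamma$ and remove the mean drift of the levels:
$$A_t=\frac{\mathbf H_0+\varepsilon\mathbf P_t-\lambda}{\Gamma}+ct=A+W_t+ct,\qquad A=A_0 .$$
The off-diagonal entries of $W_t$ have variance $t/M$.

We write $\operatorname{tr}=M^{-1}\operatorname{Tr}$ and $\|X\|_p=(\operatorname{tr}|X|^p)^{1/p}$. The operator norm is $\|X\|$, and constants $C$ do not depend on $N$. Hypothesis (H) becomes
$$m_N(z):=\operatorname{tr}(A-z)^{-1}\to c+\tfrac i2,\qquad |m_N(iy)|\le C_0\quad(y\ge1).\tag{2.1}$$
Let $a_\alpha$ be the eigenvalues of $A$. Then $M^{-1}\sum\delta_{a_\alpha}\to dx/2\pi$ vaguely. The bound on $\Im m_N(iL)$ gives, for $L\ge1$,
$$\#\{|a_\alpha|\le L\}\le CML,\qquad\sum_{|a_\alpha|>L}a_\alpha^{-2}\le CM/L.\tag{2.2}$$

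### 2.2. Loops

A *loop* is a sequence $\gamma=((\tau_1,t_1),\dots,(\tau_n,t_n))$ with $t_j\ge0$, $\tau_j\in\mathbb R$ and $\sum\tau_j=0$. Put $x_j=\tau_1+\dots+\tau_j$. We draw $\gamma$ in the $(x,t)$ half-plane, starting and ending at the origin. Its $j$th horizontal side runs from $x_{j-1}$ to $x_j$ at height $t_j$, and its other sides are vertical. The associated operator is
$$\mathcal U(\gamma)=e^{i\tau_1A_{t_1}}\cdots e^{i\tau_nA_{t_n}}.$$
The echo operator $e^{i\tau A_1}e^{-i\tau A}$ corresponds to a rectangle of area $|\tau|$.

### 2.3. The master field

Let $\mu_a$ be the law of free unitary Brownian motion at time $a$ [15]. Its $S$-transform is $e^{a(w+1/2)}$, and its moments are
$$\int u^n\,d\mu_a=e^{-na/2}\sum_{k=0}^{n-1}\frac{(-a)^k}{k!}\,n^{k-1}\binom n{k+1},\qquad n\ge1.$$

Let $0=\theta_0<\theta_1<\dots<\theta_k$ include all the heights of $\gamma$. In an algebra with a tracial state $\varphi$, take unitaries $Y_i(x)$, for $1\le i\le k$ and $x\in\mathbb R$, such that:

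- $Y_i(0)=1$, and $Y_i(x)^{-1}Y_i(y)$ has law $\mu_{(\theta_i-\theta_{i-1})|x-y|}$;
- over any partition of the $x$-axis, these increments form a free family, jointly in $i$.

Put $U_{\theta_i}(x)=Y_i(x)\cdots Y_1(x)$ and $U_0=1$, and define
$$\Phi(\gamma)=\varphi\Big(\prod_{j=1}^nU_{t_j}(x_{j-1})^{-1}U_{t_j}(x_j)\Big).\tag{2.3}$$

Each increment of $Y_i$ is the holonomy of a lasso around one cell of the grid. These holonomies are free, and each has law $\mu_{\rm area}$. This is the usual description of the master field [3, 4], so $\Phi(\gamma)$ is its Wilson loop. We only use the definition (2.3).

## 3. Eigenvector dynamics under additive noise

### 3.1. The scaling limit

Call a function *regular* if it is Borel, bounded and continuous almost everywhere.

**Theorem 3.1.** *Assume (H) and Wigner noise. For every loop $\gamma$ and every compactly supported regular $f$,*
$$\boxed{\ \operatorname{tr}\big[f(A)\,\mathcal U(\gamma)\big]\longrightarrow\Phi(\gamma)\int f(x)\,\frac{dx}{2\pi}\ }\tag{3.1}$$
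*in probability. For Gaussian noise, moreover, $\langle\psi|\mathcal U(\gamma)|\psi\rangle\to\Phi(\gamma)$ in probability, for any deterministic unit vectors $\psi=\psi_N$ in the spectral subspace of $A$ for a fixed bounded interval.*

Apply the last statement to a rectangle traversed $n$ times. It shows that the spectral measure of the echo operator in the state $\psi$ converges to $\mu_{|\tau|}$. The first moment $e^{-|\tau|/2}$ is the golden rule. By [15], for $0<\tau<4$ the limit is supported on the arc
$$|\arg u|\le\tfrac12\sqrt{\tau(4-\tau)}+\arccos(1-\tau/2).$$
This arc closes at the physical time $4/\Gamma$. The echo therefore undergoes the Durhuus–Olesen transition [16].

*Proof.* By Lemma A.2, the left side of (3.1) converges in probability to a constant $\Lambda$ that depends only on $f$ and $\gamma$. We compute $\Lambda$ on one example, and compare the result with a lattice approximation of $\Phi$.

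Parametrize the horizontal part of $\gamma$ by arc length $r\in[0,\ell]$. Let $(x(r),t(r))$ be the position and $\sigma(r)=x'(r)=\pm1$ the direction. For a bounded operator-valued function $w(x,t)$, put
$$\operatorname{Hol}(w)=\sum_{m\ge0}i^m\int_{0<r_1<\dots<r_m<\ell}\ \prod_{a=1}^m\sigma(r_a)\,w(x(r_a),t(r_a))\,dr.\tag{3.2}$$
If $\partial_xU_t=iU_tw(x,t)$ and $U_t(0)=1$, then $\operatorname{Hol}(w)=\prod_jU_{t_j}(x_{j-1})^{-1}U_{t_j}(x_j)$.

*Step 1: a convenient example.* For an integer $L$, let
$$\varrho_L(da)=\Big(\frac{\sin(a/2L)}{a/2L}\Big)^2\frac{da}{2\pi},\qquad K_L(y)=\int e^{iya}\varrho_L(da)=L(1-L|y|)_+ .$$
Let the eigenvalues of $A$ be the $N$ quantiles of $\varrho_L/L$. Take $M=N/L$, $c=0$ and GUE noise.

The Stieltjes transform of $\varrho_L$ is $i\int_0^\infty K_L(y)e^{izy}dy$. It is bounded by $1/2$, it tends to $i/2$ as $L\to\infty$, and it differs from $m_N(z)$ by $O(1/(M\Im z))$. So (2.1) holds whenever $L,M\to\infty$. A diagonal argument gives $\Lambda=\lim_L\Lambda_L$, where $\Lambda_L$ is the limit of $\mathbb E\operatorname{tr}[f(A)\mathcal U(\gamma)]$ as $N\to\infty$ at fixed $L$.

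We have $\mathcal U(\gamma)=\operatorname{Hol}(w)$ with $w(x,t)=e^{ixA}W_te^{-ixA}$. At fixed $L$ the norms of the $W_t$ are bounded with probability tending to one. We may therefore apply asymptotic freeness and the free Wick formula [17] to each term of (3.2). Odd terms vanish, and the term of order $2m$ is a sum over non-crossing pairings.

A pair $p$ has an opening point $r_p$ and a closing point $r_p'>r_p$. Put $d_p=x(r_p')-x(r_p)$, and call the pairs nested immediately inside $p$ its children. Apart from the signs in (3.2), the weight of a pairing is
$$\int f(a)\,e^{-ia\sum_{p\ \rm outermost}d_p}\varrho_L(da)\ \prod_p\big(t(r_p)\wedge t(r_p')\big)\,K_L\Big(d_p-\sum_{q\ \text{child of }p}d_q\Big).\tag{3.3}$$

*Step 2: a lattice model.* Divide the $x$-axis into cells $[l/L,(l+1)/L)$. Divide each cell into $k$ equal slots, numbered $k,\dots,1$ from left to right. Let $S_{i,l}$ be free semicircular elements of variance $(\theta_i-\theta_{i-1})/L$. For $x$ in slot $i$ of cell $l$, set
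$$\tilde w(x,\theta_j)=kL\,S_{i,l}\,\mathbf 1_{i\le j}.$$
Let $\tilde U_j$ be the corresponding solutions at height $\theta_j$, and let $\tilde Y_j=\tilde U_j\tilde U_{j-1}^{-1}$. Across cell $l$, $\tilde U_j$ is multiplied on the right by $e^{iS_{j,l}}\cdots e^{iS_{1,l}}$. Hence the increment of $\tilde Y_j$ across this cell is
$$\tilde U_{j-1}(l/L)\;e^{iS_{j,l}}\;\tilde U_{j-1}(l/L)^{-1}.$$

If an element is free from an algebra, so is its conjugate by a unitary of that algebra. The conjugating unitary above involves only rows below $j$. Adding the variables one at a time, row by row, shows that all these increments are free.

If $S$ is semicircular with small variance $b$, then $\varphi(e^{inS})=1-bn^2/2+O(b^2n^4)$. So the $S$-transform of $e^{iS}$ is $1+b(w+\frac12)+O(b^2)$ near $w=0$. A product of about $a/b$ free copies therefore converges in law to $\mu_a$. Rounding the $x_j$ to the lattice costs $O(L^{-1/2})$ in norm. It follows that
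$$\varphi(\operatorname{Hol}(\tilde w))\longrightarrow\Phi(\gamma).$$

The left side is again a sum over non-crossing pairings. A pair now has weight $k^2L(\theta_i-\theta_{i-1})$ if its two abscissas lie in the same slot, numbered $i$, and $\theta_i\le t(r_p)\wedge t(r_p')$. Otherwise it has weight zero.

*Step 3: the two series have the same limit.* Fix the opening points and integrate over the closing points, parents before children. In either model each integral is at most $nk\theta_k$ in absolute value. The ordered opening points fill a volume $\ell^m/m!$, and there are at most $4^m$ pairings. Both series are thus dominated by $\sum C^{m+1}/m!$, uniformly in $L$. It suffices to treat one pairing.

For almost every choice of the opening points, their abscissas differ from one another and from the $x_j$. Fix such a choice and let $L$ be large. A nonzero weight forces $r_p'$ to lie within $m/L$ of one of the finitely many points $r_p^*\ge r_p$ with $x(r_p^*)=x(r_p)$.

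Fix the $r_p^*$. Points belonging to different pairs are then distinct. The ordering constraints between different pairs therefore hold identically or fail identically. The only other constraint is $r_p'>r_p$ when $r_p^*=r_p$, and in that case $p$ can have no children.

In (3.3), use the arguments of $K_L$ as integration variables. This change of variables has unit Jacobian. The first factor tends to $\int f\,dx/2\pi$. The pair $p$ contributes
$$t(r_p)\wedge t(r_p^*)\quad\text{if }r_p^*>r_p,\qquad\qquad\tfrac12\,t(r_p)\quad\text{if }r_p^*=r_p.\tag{3.4}$$

In the lattice model, the integral over $r_p'$ is a bounded periodic function of $Lx(r_p)$, and its mean is exactly (3.4). When we integrate over the opening points, the Riemann–Lebesgue lemma replaces these functions by their means. Hence $\lim\Lambda_L=\Phi(\gamma)\int f\,dx/2\pi$, which proves (3.1).

*Step 4: single vectors.* Since $\|e^{i\tau B}-e^{i\tau B'}\|\le|\tau|\,\|B-B'\|$ for self-adjoint $B,B'$, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle\psi|\mathcal U|\psi\rangle\le C/M$. The noise is invariant under sign changes and permutations of the eigenbasis of $A$. Hence $\mathbb E\,\mathcal U$ is diagonal in this basis, and
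$$|\mathbb E\,\mathcal U_{\alpha\alpha}-\mathbb E\,\mathcal U_{\beta\beta}|\le\ell\,|a_\alpha-a_\beta|.$$
Applying (3.1) to indicators of short intervals shows that $\mathbb E\,\mathcal U_{\alpha\alpha}\to\Phi(\gamma)$, uniformly for bounded $a_\alpha$. ∎

### 3.2. Singular values of the overlap matrix

Write $\hat f(\tau)=\int f(x)e^{-i\tau x}dx/2\pi$. The trace in the next statement is $M^{-1}$ times the sum of the cyclic products
$$\langle\phi^0_{i_0}|\phi^{t_1}_{i_1}\rangle\langle\phi^{t_1}_{i_1}|\phi^{t_2}_{i_2}\rangle\cdots\langle\phi^{t_n}_{i_n}|\phi^0_{i_0}\rangle$$
over the eigenvectors in the given windows.

**Theorem 3.2.** *Assume (H) and Wigner noise.*

*(a) Let $f_0,\dots,f_n$ be indicators of bounded intervals, with $n\ge1$. Then, in probability,*
$$\operatorname{tr}\big[f_0(A)f_1(A_{t_1})\cdots f_n(A_{t_n})\big]\to\int_{\mathbb R^n}\Phi(\gamma)\prod_{j=0}^n\hat f_j(\tau_j)\,d\tau_1\cdots d\tau_n,\tag{3.5}$$
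*where $\tau_0=-\sum_{j\ge1}\tau_j$ and $\gamma=((\tau_0,0),(\tau_1,t_1),\dots,(\tau_n,t_n))$.*

*(b) Let $V_0$ and $V_1$ be the spectral subspaces of $A$ and $A_1$ for bounded intervals $I$ and $J$, with $|I|>0$. Let $s_1^2,\dots,s_P^2$ be the eigenvalues of $G^*G$. Then $P^{-1}\sum\delta_{s_i}$ converges weakly in probability to a law $\nu_{I,J}$ on $[0,1]$ that depends only on $I$ and $J$. Its moments are*
$$\int s^{2n}d\nu_{I,J}=\frac{2\pi}{|I|}\int_{\mathbb R^{2n-1}}\varphi\Big(\prod_{k=1}^nY(x_k)^{-1}Y(y_k)\Big)\prod_{k=1}^n\hat{\mathbf 1}_I(x_k-y_{k-1})\,\hat{\mathbf 1}_J(y_k-x_k)\,dx\,dy,\tag{3.6}$$
*where $y_0=y_n=0$ and $Y$ is a two-sided free unitary Brownian motion.*

*Proof.* We have $|\hat f_j(\tau)|\le C/(1+|\tau|)$, so the integral in (3.5) converges absolutely by Young's inequality.

First replace $f_1,\dots,f_n$ by their convolutions with a smooth, compactly supported probability density. Fourier inversion writes the trace as
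$$\int\operatorname{tr}\big[f_0(A)e^{-i\tau_0A}\,\mathcal U(\gamma)\big]\prod_{j\ge1}\hat f_j(\tau_j)\,d\tau.$$
The trace inside is bounded, and it tends to $\hat f_0(\tau_0)\Phi(\gamma)$ by (3.1). This proves (3.5) for the smoothed functions. We remove the smoothing by (A.4) on the left and by dominated convergence on the right.

For (b), note that $\sum s_i^{2n}=M\operatorname{tr}(\mathbf 1_I(A)\mathbf 1_J(A_1))^n$ and $P/M\to|I|/2\pi$. ∎

For $n=1$, (3.6) is the Cauchy law of [2]:
$$\int s^2d\nu_{I,J}=\frac1{2\pi|I|}\int_I\int_J\frac{dx\,dy}{(x-y)^2+1/4}.\tag{3.7}$$
For $n=2$, let the two upper sides of the loop have lengths $\ell_1,\ell_2$ and a common part of length $o$. The Wilson loop is $(1-o)e^{-(\ell_1+\ell_2)/2}$ if the sides point the same way, and $e^{o-(\ell_1+\ell_2)/2}$ otherwise.

### 3.3. The overlap distance and the overlap of Fermi seas

Theorem 3.2 does not control $D$, because the logarithm is singular at zero. Nor does it cover spaces of dimension comparable to $N$. We now treat both points for Gaussian noise.

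As in [1], we select eigenvectors by rank. Number the levels in increasing order, and let $n_0$ be the number of eigenvalues of $\mathbf H_0$ that are at most $\lambda$. Give the index $n$ the coordinate $2\pi(n-n_0)/M$. Let $\mathbf H_1=\mathbf H_0+\varepsilon\mathbf P_1$.

**Theorem 3.3.** *Assume (H) and Gaussian noise. All limits below hold in probability.*

*(a) Let $V_0$ and $V_1$ correspond to deterministic ranges of $P$ and $Q\ge P$ consecutive indices. Suppose that the coordinates of their ends converge to the ends of bounded intervals $I$ and $J$, with $|I|>0$. Then $P^{-1}\sum\delta_{s_i}\to\nu_{I,J}$, and*
$$D(V_0,V_1)\longrightarrow-\int\ln s\;d\nu_{I,J}(s)<\infty.$$

*(b) Let $V_0$ be spanned by the lowest $P=n_0$ eigenvectors of $\mathbf H_0$, and $V_1$ by the lowest $Q\ge P$ eigenvectors of $\mathbf H_1$, where $2\pi(Q-P)/M\to\delta\in[0,\infty)$. Then $M^{-1}\sum(1-s_i^2)^2\delta_{s_i}$ converges weakly to a finite measure $\sigma_\delta$ that depends only on $\delta$. Moreover,*
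$$-\ln\det G^*G=\sum_{i\le P}\sum_{j>Q}|\langle\phi^1_j|\phi^0_i\rangle|^2+4\pi^2\rho^2N\varepsilon^2\,\big(\mathcal K(\delta)+o(1)\big),\tag{3.8}$$
*where*
$$\mathcal K(\delta)=\int\frac{-\ln s^2-1+s^2}{(1-s^2)^2}\,d\sigma_\delta(s)\in(0,\infty).$$

Both parts allow $P=Q$. Part (a) shows that, for windows of width $\varepsilon^2$, the divergence of the perturbative distance at zero margin disappears. In (b) with $P=Q$, $\det G^*G$ is the squared overlap of the two ground states of $P$ free fermions. The double sum in (3.8) is Anderson's lower bound on $-\ln\det G^*G$ [18], and the theorem identifies what this bound misses.

*Proof.* Let $\Pi_0$ and $\Pi_1$ be the projections on $V_0$ and $V_1$.

*Step 1: distant levels do not matter.* Fix $L_0$. Let $\Omega$ be the event that, on each half-line $\pm x>L_0$, the spaces $V_0$ and $V_1$ either both contain all the levels or both contain none. The levels are those of $A$ and $A_1$ respectively. We claim that, for large $L$,
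$$\mathbb E\,\mathbf 1_\Omega\Big(\|(\Pi_1-\Pi_0)\mathbf 1_{|A|>L}\|_4+\|\mathbf 1_{|A_1|>L}(\Pi_1-\Pi_0)\|_4\Big)\le CL^{-1/4}.\tag{3.9}$$

Take a smooth $f$ equal to $1$ on $[1,2]$ and supported in $[1/2,3]$. Let $F=\mathbf 1_{(y,2y]}(A)$ with $y>2L_0$. Let $b\in\{0,1\}$ be the common value of the two projections on the right half-line. Then
$$(\Pi_1-\Pi_0)F=(\Pi_1-b)\big(f(A/y)-f(A_1/y)\big)F.$$
By Lemma A.3, the expected $4$-norm of this operator on $\Omega$ is at most $Cy^{-1/4}$. Summing over $y=2^jL$, and arguing in the same way for negative energies and for $A_1$, gives (3.9).

*Step 2: the limit laws.* Suppose first that $\Pi_0=\mathbf 1_{A\le0}$, and that $V_1$ consists of the levels of $A_1$ below a threshold tending to $\delta$ in probability. Put
$$X=(1-\Pi_1)\Pi_0,\qquad X_L=\mathbf 1_{|A_1|\le L}\,X\,\mathbf 1_{|A|\le L}.$$
By (3.5) and (A.4), each $\|X_L\|_{2n}$ has a universal limit. Since $X=(\Pi_0-\Pi_1)\Pi_0=(1-\Pi_1)(\Pi_0-\Pi_1)$, (3.9) bounds $\|X-X_L\|_4$. For $n\ge2$ we have $\|X-X_L\|_{2n}\le2\|X-X_L\|_4^{2/n}$. Hence
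$$\|X\|_{2n}^{2n}=\frac1M\sum_i(1-s_i^2)^n$$
has a universal limit for every $n\ge2$. These limits determine $\sigma_\delta$. Its mass is positive, because $\|X\|_4^4\ge\|X_L\|_2^4/(CL)$ and (3.7) is positive.

To pass from energies to ranks, take the threshold $0$ and put $X'=\Pi_1(1-\Pi_0)$. Expanding the traces gives
$$\operatorname{tr}\Pi_1-\operatorname{tr}\Pi_0=\|X'\|_4^4-\|X\|_4^4,$$
a form of the index formula for two projections [19]. The argument above also applies to $X'$. The reflection $A_t\mapsto-A_t$ preserves the hypotheses and exchanges the roles of $X$ and $X'$, so their universal limits agree.

Thus $A_1$ has $n_0+o(M)$ eigenvalues below $0$. Since the local densities tend to $dx/2\pi$, an eigenvalue of $A$ or $A_1$ whose index has limiting coordinate $x$ tends to $x$. This proves the weak convergence in (b). With Theorem 3.2 it also proves the weak convergence in (a), because changing $o(M)$ eigenvectors does not affect the limit. In both cases $\mathbb P(\Omega)\to1$ if $L_0$ is large, and $\Omega$ depends only on the spectrum of $A_1$.

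*Step 3: small singular values.* Let $n=n(\zeta)$ be the number of $s_i\le\zeta$. We show that, for all small $\zeta>0$,
$$\mathbb E\,\mathbf 1_\Omega\,(n(\zeta)/M)^{1/4}\le C\zeta^{1/18}.\tag{3.10}$$
The method is an integration by parts along rotations, in the spirit of Voiculescu's liberation Fisher information [20].

Let $\Psi(G)=\operatorname{Tr}(G^*G+\zeta^2)^{1/2}$. Its gradient has operator norm at most $1$. Up to a constant, $\Psi(G)$ is half the trace of the convex function $\sqrt{x^2+\zeta^2}$ applied to $\left(\begin{smallmatrix}0&G\\G^*&0\end{smallmatrix}\right)$. The second derivative of this function exceeds $1/(3\zeta)$ on $[-\zeta,\zeta]$. The divided-difference formula for the Hessian of a trace therefore gives
$$\operatorname{Hess}\Psi[Z]\ge\frac1{3\zeta}\sum_{a,b=1}^n|u_a^*Zv_b|^2,\tag{3.11}$$
where $u_a\in V_1$ and $v_b\in V_0$ are the singular vectors belonging to the $n$ small singular values.

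Work in the eigenbasis $(e_j)$ of $A$. Let $g_j$ be the coordinate vector of $\Pi_1e_j$ in $V_1$. Then $\sum_jg_jg_j^*=1$, and the columns of $G$ are the $g_i$ with $e_i\in V_0$. Split the indices with $|a_j|\le L$ into the set $\mathcal I$ of those belonging to $V_0$ and the set $\mathcal J$ of the others.

For $i\in\mathcal I$ and $j\in\mathcal J$, let $\partial_{ij}$ be the derivative along conjugation of $A_1$ by real rotations of the plane $(e_i,e_j)$. Such a rotation replaces the column $g_i$ by $g_i\cos\vartheta+g_j\sin\vartheta$. Hence
$$\partial_{ij}^2\Psi\ge\operatorname{Hess}\Psi[g_je_i^*]-1,\qquad\sum_{i,j}|\partial_{ij}\Psi|^2\le|\mathcal I|.\tag{3.12}$$

Put $T_L=\operatorname{Tr}|(\Pi_1-\Pi_0)\mathbf 1_{|A|>L}|^4$. The $u_a$ and $v_b$ are eigenvectors of $(\Pi_1-\Pi_0)^2$ with e'values at least $1-\zeta^2\ge1/2$. By Hölder's inequality,
$$\sum_a\|\mathbf 1_{|A|>L}u_a\|^2\le4\sqrt{nT_L},\qquad\sum_b\|\mathbf 1_{|A|>L}v_b\|^2\le4\sqrt{nT_L}.$$
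Suppose $n\ge256T_L$. Then the $v_b$ have total squared mass at least $3n/4$ on $\mathcal I$. Since $\|\Pi_0u_a\|^2\le1/2$, the $u_a$ have total squared mass at least $n/4$ on $\mathcal J$. So (3.11) gives
$$\sum_{i,j}\operatorname{Hess}\Psi[g_je_i^*]\ge\frac{n^2}{16\zeta}\,\mathbf 1_{n\ge256T_L}.\tag{3.13}$$

The density $p$ of $A_1$ is a conjugation-invariant function times $\exp(\frac{\beta M}2\operatorname{Tr}AA_1)$, where $\beta=1$ for the GOE and $\beta=2$ for the GUE. Therefore
$$\mathbb E|\partial_{ij}\ln p|^2\le CM(a_i-a_j)^2\le CML^2.\tag{3.14}$$
Rotations preserve Lebesgue measure and $\Omega$, so
$$\mathbb E\,\mathbf 1_\Omega\,\partial_{ij}^2\Psi=-\mathbb E\,\mathbf 1_\Omega\,\partial_{ij}\Psi\;\partial_{ij}\ln p.$$
Sum over $i,j$ and use Cauchy–Schwarz. By (2.2), $|\mathcal I|,|\mathcal J|\le CML$, so (3.12)–(3.14) yield
$$\mathbb E\,\mathbf 1_\Omega\,n^2\,\mathbf 1_{n\ge256T_L}\le C\zeta M^2L^{5/2}.$$
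Together with (3.9), this bounds the left side of (3.10) by $CL^{-1/4}+C(\zeta L^{5/2})^{1/8}$. The choice $L=\zeta^{-2/9}$ proves (3.10).

*Step 4: conclusion.* We have $\sum_i\ln_+(\zeta/s_i)\le\sum_{k\ge0}n(e^{-k}\zeta)$. The fourth root is subadditive, so
$$\mathbb E\,\mathbf 1_\Omega\Big(\frac1M\sum_i\ln_+\frac\zeta{s_i}\Big)^{1/4}\le C\zeta^{1/18}.$$
We may thus replace $\ln s$ by $\ln(s\vee\zeta)$, use the weak convergence of Step 2, and let $\zeta\to0$. The same bound shows that the limiting integrals are finite.

For (b), the difference between $-\ln\det G^*G$ and the double sum in (3.8) equals $\sum_i(-\ln s_i^2-1+s_i^2)$. The integrand defining $\mathcal K$ extends continuously to $s=1$ and is at least $1/2$, so $\mathcal K(\delta)>0$. Finally, $M=4\pi^2\rho^2N\varepsilon^2$. ∎

## 4. Eigenvector dynamics for covariance matrices

Allez and Bouchaud suggest that their perturbative results in the bulk are universal, and apply in particular to sample covariance matrices. We prove this universality for the limits of Section 3.

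Let $r^1,r^2,\dots$ be independent real centred Gaussian vectors with covariance $\mathbf C$. Let $\mathbf E_t$ be the average of $r^\mu(r^\mu)^{\mathsf T}$ over the first $\lceil T/t\rceil$ of them, and put $\mathbf E_0=\mathbf C$. The vertical coordinate of the plane is now the inverse sample size. For $\lambda>0$, set
$$\mathbf H_0=\mathbf C,\qquad\mathbf H_1=\mathbf E_1,\qquad\varepsilon^2=\frac{\lambda^2N}T,\qquad\kappa=\frac1{2\pi\rho\lambda},\qquad A_t=\frac{\mathbf E_t-\lambda}\Gamma+(c+\kappa)t.$$
The conditions on $\varepsilon$ in (H) read $N\ll T\ll N^2$.

**Theorem 4.1.** *Assume (H), and that $\|\mathbf C\|$ and $\|\mathbf C^{-1}\|$ are bounded. Then (3.1), Theorem 3.2 and Theorem 3.3 hold for these matrices, with the same limits.*

*Proof.* Take $\mathbf C$ diagonal. The model is invariant under sign changes of the coordinates. Apart from this, the proofs used the Gaussian law in four places: the estimates (E1), (E2) and (A.5) of Appendix A, and (3.14). We check each of them.

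Put $\eta=\Gamma/\lambda$. Then
$$\mathbf C=\lambda(1+\eta A),\qquad\eta\to0,\qquad\eta\|A\|\le C,\qquad\eta N/M=\kappa,\qquad\Gamma^2T=\lambda^2M.$$
Rounding the sample size changes $t$ by $O(1/T)$, which is absorbed in the errors.

We use the notation of Appendix A. Condition on all coordinates of the data except the $\alpha$th. The columns $w_j$ are then jointly Gaussian and centred, with
$$\mathbb E[w_kw_j^*]=\frac{t_j\wedge t_k}M\,(1+\eta a_\alpha)\,\big(1+\eta(A_t-(c+\kappa)t)\big)^\alpha,\qquad t=t_j\vee t_k.\tag{4.1}$$
Here the superscript $\alpha$ denotes the minor.

The variance bounds for quadratic forms and for $\operatorname{tr}R$ are those of Appendix A, with an extra factor $C\max_j\|\mathbf E_{t_j}\|^2+C$ inside the expectation. This factor is harmless. Indeed $\mathbb P(\|\mathbf E_t\|>u)\le e^{-Tu/C}$ for $u\ge C$, while $\operatorname{Tr}|R|^2\le CN$. Also $(A_t)_{\alpha\alpha}=a_\alpha+(c+\kappa)t+O(M^{-1/2})$ in $L^2$.

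For one resolvent, (4.1) shows that $w^*R^\alpha w$ has conditional mean
$$t(1+\eta a_\alpha)\Big[\big(1+\eta(z-(c+\kappa)t)\big)\operatorname{tr}R^\alpha+\eta\frac{N-1}M\Big].$$
Under the assumptions of (E1), this equals $t(g+\kappa)+O\big(M^{-1}+\eta(|z|+|a_\alpha|)\big)$ in $L^2$. The error is also $O(1)$, since $|\operatorname{tr}R^\alpha|\le N/(M\Im z)$. This proves (E1).

For two or more resolvents, the factor $A_t$ in (4.1) stands next to its own resolvent in the trace, and at least one other resolvent $R$ remains. For bounded $a_\alpha$, the terms containing $\eta$ therefore contribute
$$O(\eta\operatorname{tr}|R^\alpha|)=O\big(\eta\sqrt{N/M}\,\|R^\alpha\|_2\big),$$
which tends to zero. This proves (E2).

Next, differentiate $A_1$ in the direction of an independent copy of the data. Given the data, the result has the law of
$$\frac{\mathbf C^{1/2}Z\,\mathbf E_1^{1/2}+\mathbf E_1^{1/2}Z^{\mathsf T}\mathbf C^{1/2}}{\lambda\sqrt M},$$
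where $Z$ has independent standard Gaussian entries. So the proof of (A.5) acquires a factor $\|\mathbf E_1\|^{1/2}$, which Hölder's inequality removes.

Finally, the Wishart density is an invariant function times $\exp(-\frac T2\operatorname{Tr}\mathbf C^{-1}\mathbf E_1)$. Hence
$$\mathbb E|\partial_{ij}\ln p|^2=\frac{T(\mathbf C_{ii}-\mathbf C_{jj})^2}{\mathbf C_{ii}\mathbf C_{jj}}\le CM(a_i-a_j)^2,$$
which is (3.14). ∎

## 5. Conclusion & open problems

Under (H), the cyclic products of overlaps, summed over windows of width $\varepsilon^2$, converge to Fourier integrals of planar Wilson loops. The initial matrix and the noise enter only through the width $\Gamma$ and the mean drift of the levels. In the Gaussian models this limit also determines the overlap distance, and the difference between the log-overlap of two Fermi seas and Anderson's bound.

Several questions remain. We have characterized $\nu_{I,J}$ and $\sigma_\delta$ by their moments, but we have no closed form for them or for $\mathcal K(0)$. Our proof of Theorem 3.3 uses a smooth density and does not cover general Wigner noise. We have treated only rectilinear loops, whereas curved ones would describe continuous driving. Finally, we have not proved convergence of the extreme singular values.

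## Appendix A. Products of resolvents

Let $R_j=(A_{t_j}-z_j)^{-1}$ with $z_j\notin\mathbb R$, and put $\omega_j=z_j+\frac i2t_j\operatorname{sgn}\Im z_j$.

**Proposition A.1.** *Assume (H) and Wigner noise. In probability, $\operatorname{tr}R_j\to c+\frac i2\operatorname{sgn}\Im z_j$. For $n\ge2$, $\operatorname{tr}R_1\cdots R_n$ converges in probability to the number $m_{1,n}$ determined recursively by*
$$m_{1,n}=\sum_{1=j_0<\dots<j_r=n}\ \int\frac{dx}{2\pi}\prod_{l=0}^r\frac1{x-\omega_{j_l}}\ \prod_{l=1}^r\Big(\mathbf 1_{j_l=j_{l-1}+1}+(t_{j_{l-1}}\wedge t_{j_l})\,m_{j_{l-1},j_l}\Big).\tag{A.1}$$
*Here $m_{j,k}$ is the limit for $R_j\cdots R_k$.*

The coefficient of $m_{1,n}$ on the right has modulus at most $(t_1\wedge t_n)/(|\Im\omega_1|+|\Im\omega_n|)<1$. So the recursion has a unique solution.

*Proof.* We treat Gaussian noise here and Wigner noise in Appendix B. Work in the eigenbasis of $A$, and let $R=(A_t-z)^{-1}$. For an index $\alpha$, let $w$ be the $\alpha$th column of $A_t$ with its diagonal entry set to zero. Let $R^\alpha$ be the resolvent of the minor, padded with zeros. Schur's formula reads
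$$R=R^\alpha+R_{\alpha\alpha}(e_\alpha-R^\alpha w)(e_\alpha^*-w^*R^\alpha),\qquad R_{\alpha\alpha}^{-1}=(A_t)_{\alpha\alpha}-z-w^*R^\alpha w.\tag{A.2}$$

We need two estimates. The first contains a parameter $\eta$, which is zero for additive noise. In Section 4, $\eta\to0$ and $\eta N/M$ is bounded.

**(E1)** Let $z$ be fixed with $\Im z>0$, or let $z=iy$ with $y\ge1$. Put $g=\mathbb E\operatorname{tr}R$ and $\omega=z+t(g-c)$. If $|g|\le K$, then $\operatorname{Var}\operatorname{tr}R\le C_K/M^2$, and
$$R_{\alpha\alpha}^{-1}=a_\alpha-\omega+\xi_\alpha,\qquad(\mathbb E|\xi_\alpha|^2)^{1/2}\le C_K\min\big(1,\ M^{-1/2}+\eta(|z|+|a_\alpha|)\big).$$

**(E2)** If the $\mathbb E\operatorname{tr}R_l$ are bounded and $j<k$, then
$$w_j^*R_j^\alpha\cdots R_k^\alpha w_k-(t_j\wedge t_k)\operatorname{tr}R_j\cdots R_k\to0$$
in probability, uniformly for bounded $a_\alpha$.

To check them, note that $\mathbb E\operatorname{tr}|R|^2=\Im g/\Im z$. Given the minors, $w_j^*Xw_k$ has mean $(t_j\wedge t_k)\operatorname{tr}X$ and variance at most $CM^{-1}\operatorname{tr}|X|^2$. The difference $R-R^\alpha$ has rank one and bounded norm, so removing the superscripts changes a trace by $O(1/M)$. The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}R\le CM^{-2}\,\mathbb E\operatorname{tr}|R|^4$. Both estimates follow.

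*One resolvent.* Put $K=2C_0+1$ and $y_0=1+2t(K+|c|)$. Let $z=iy$ with $y\ge y_0$, and suppose that $|g|\le K$. Then $|\omega-iy|\le y/2$. Hence $|a_\alpha-\omega|\ge|a_\alpha-iy|/2$ and $|m_N(\omega)|\le2C_0$. By (E1) and Cauchy–Schwarz,
$$|g-m_N(\omega)|\le\frac1M\sum_\alpha\frac{\mathbb E|R_{\alpha\alpha}\xi_\alpha|}{|a_\alpha-\omega|}\le C\Big(M^{-1/2}+\eta\sqrt{N/M}\Big)=o(1),$$
uniformly in $y$. Thus $|g|\le K$ implies $|g|\le2C_0+o(1)$.

The function $g(iy)$ is continuous and tends to zero as $y\to\infty$. So for large $N$ the bound $|g|\le K$ holds for all $y\ge y_0$. The convergence in (2.1) is locally uniform, and therefore $g(iy)\to c+i/2$. Vitali's theorem for maps into the upper half-plane extends this to all $z$. The variance bound gives convergence in probability.

With $r=(a_\alpha-\omega)^{-1}$ we have $R_{\alpha\alpha}=r-r^2\xi_\alpha+r^2\xi_\alpha^2R_{\alpha\alpha}$. Hence, for fixed $z$ and for $y\ge y_0$ respectively,
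$$\mathbb E\|Re_\alpha\|^2=\frac{\mathbb E\,\Im R_{\alpha\alpha}}{\Im z}\le\frac C{1+a_\alpha^2},\qquad\Big|\mathbb ER_{\alpha\alpha}(iy)-\frac1{a_\alpha-iy}\Big|\le\frac C{a_\alpha^2+y^2}.\tag{A.3}$$

*Several resolvents.* Insert (A.2) in each factor, and record the positions where the rank-one term is chosen:
$$(R_1\cdots R_n)_{\alpha\alpha}=\sum_{1=j_0<\dots<j_r=n}\ \prod_{l=0}^r(R_{j_l})_{\alpha\alpha}\prod_{l=1}^r\Big(\mathbf 1_{j_l=j_{l-1}+1}+w_{j_{l-1}}^*R^\alpha_{j_{l-1}}\cdots R^\alpha_{j_l}w_{j_l}\Big).$$

We argue by induction on $n$. The variable $\Xi=\operatorname{tr}R_1\cdots R_n$ is bounded in $L^2$, since $|\Xi|\le C\|R_1\|_2\|R_n\|_2$. By (E1), (E2) and the induction hypothesis,
$$(R_1\cdots R_n)_{\alpha\alpha}-F_1(a_\alpha)\,\Xi-F_2(a_\alpha)\to0$$
in probability, uniformly for $|a_\alpha|\le L$. Here $F_1m_{1,n}+F_2$ is the integrand of (A.1). The left side is bounded in $L^2$, so the convergence also holds in $L^1$.

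Sum over $\alpha$ and divide by $M$. By (A.3) and (2.2), the indices with $|a_\alpha|>L$ contribute $O(1/L)$ in $L^1$. Letting $N\to\infty$ and then $L\to\infty$ shows that $\Xi$ satisfies (A.1) up to an error tending to zero. ∎

**Lemma A.2.** *Suppose the conclusion of Proposition A.1 holds. If $f_1,\dots,f_n$ are regular and $f_1$ has compact support, then $\operatorname{tr}f_1(A_{t_1})\cdots f_n(A_{t_n})$ converges in probability to a constant that depends only on the $f_j$ and the $t_j$.*

*Proof.* The convergence of $\operatorname{tr}R$ implies that the local density of $A_t$, weighted by $(1+x^2)^{-1}$, converges weakly. This covers $n=1$. For regular $f=O(1/|x|)$ it gives the first of the following two facts. The second is Hölder's inequality, for any $j\ne k$:
$$\|f(A_t)\|_2^2\to\int|f|^2\frac{dx}{2\pi},\qquad|\operatorname{tr}X_1\cdots X_n|\le\|X_j\|_2\|X_k\|_2\prod_{l\ne j,k}\|X_l\|.\tag{A.4}$$

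A compactly supported regular function is an $L^2$ limit of uniformly bounded linear combinations of the functions $(x-z)^{-1}$. To see this, convolve with the Poisson kernel and take Riemann sums. So (A.4) proves the lemma when all the $f_j$ have compact support.

For $n=2$, (A.1) gives $m_{1,2}=i/(z_1-z_2+\frac i2|t_1-t_2|)$ if $\Im z_1>0>\Im z_2$, and zero if the imaginary parts have the same sign. The limit is therefore $\int f_1\,(f_2*\mathcal C)\,dx/2\pi$, where $\mathcal C$ is the Cauchy law of half-width $|t_1-t_2|/2$.

In general, let $\chi_j=\mathbf 1_{[-L_j,L_j]}(A_{t_j})$, where $[-L_1,L_1]$ contains the support of $f_1$. Insert $\chi_2,\dots,\chi_n$ in turn. The insertion of $\chi_j$ costs at most $C\|\chi_1\|_2\|\chi_{j-1}(1-\chi_j)\|_2$. By the formula for $n=2$, this is asymptotically as small as we wish if $L_j$ is large enough compared with $L_{j-1}$. ∎

**Lemma A.3.** *Assume (H) and Gaussian noise. For $f\in C_c^\infty(\mathbb R)$, large $N$ and all $y\ge y_0$,*
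$$\mathbb E\|f(A_1/y)-f(A/y)\|_4\le C_f\,y^{-1/4}.$$

*Proof.* Let $R=(A_1-iy)^{-1}$ and $R_0=(A-iy)^{-1}$. By sign symmetry, $\mathbb ER$ is diagonal. So (A.3) and (2.1) give $\|\mathbb ER-R_0\|_4\le Cy^{-7/4}$.

For the fluctuation we use the Maurey–Pisier inequality [21]. For a smooth map $F$ from a Gaussian space to a normed space, it states that
$$\mathbb E\|F(X)-\mathbb EF(X)\|\le\tfrac\pi2\,\mathbb E\|dF_X(X')\|,$$
where $X'$ is an independent copy of $X$. Write the independent copy of $W_1$ as $(Z+Z^*)/\sqrt{2M}$, where $Z$ has independent standard Gaussian entries. Wick's formula gives
$$\mathbb E_Z\operatorname{Tr}|RZR|^4\le C\operatorname{Tr}|R|^4\,(\operatorname{Tr}|R|^2)^2.$$
Since $\|R\|\le1/y$ and $\mathbb E\operatorname{tr}|R|^2\le K/y$, we obtain
$$\mathbb E\|R-\mathbb ER\|_4\le Cy^{-1/2}\,\mathbb E(\operatorname{tr}|R|^2)^{3/4}\le Cy^{-5/4}.\tag{A.5}$$

The unitaries $u_1=1+2iyR$ and $u_0=1+2iyR_0$ therefore satisfy $\mathbb E\|u_1^k-u_0^k\|_4\le C|k|y^{-1/4}$ for all $k\in\mathbb Z$. Finally, $f(x)=\sum_kb_k\big(\frac{x+i}{x-i}\big)^k$ with rapidly decreasing coefficients $b_k$. ∎

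## Appendix B. Proof of Proposition A.1 for Wigner noise

We use Lindeberg's method, with the Bernoulli interpolation of Knowles and Yin [22]. We work in the basis in which the entries of the noise are independent. The matrix $A$ need not be diagonal in this basis.

Let $F$ be a smooth, compactly supported function of $\operatorname{tr}R_1\cdots R_n$ and of all the $\operatorname{tr}R_j$. It suffices to show that $\mathbb EF$ differs from its Gaussian value by $O(M^{-1/2})$. Put
$$b_\alpha^2=\sum_j\|R_je_\alpha\|^2,\qquad B=\sum_\alpha b_\alpha^2,\qquad p_{\alpha\beta}=\frac{b_\alpha^2b_\beta^2}{B^2}.$$
Then $\sum p_{\alpha\beta}=1$, and $B\le CM$ on the support of $F$.

Consider the entry $(\alpha,\beta)$ of one increment of $W$, and let $\Delta$ be a unit direction of variation of that entry. Each derivative replaces a factor $R_j$ by $-R_j\Delta R_j$ or by zero. A block $R_j\Delta R_k$ has rank at most two and norm at most $Cb_\alpha b_\beta$.

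The first two derivatives of each trace are therefore $O(b_\alpha b_\beta/M)$. Every term of a third derivative contains two disjoint blocks, so it is $O(b_\alpha^2b_\beta^2/M)$. Hence the third derivatives of $F$ are bounded by $CMp_{\alpha\beta}$.

By the resolvent identity, changing the entry by $v$ multiplies every $b_\alpha$ by a factor between $(1+C|v|)^{-1}$ and $1+C|v|$. So $p_{\alpha\beta}$ changes by at most a factor $(1+C|v|)^8$ in either direction.

Now let each entry, independently, have its Gaussian law with probability $\vartheta$ and its original law otherwise. Then $\frac d{d\vartheta}\mathbb EF$ is the sum, over the entries, of the change in $\mathbb EF$ caused by exchanging the two laws of that entry. Expand around the value zero of the entry. The terms of order at most two cancel, and the remainder is at most
$$CM\cdot M^{-3/2}\;\mathbb E\,p_{\alpha\beta}\big|_{\text{entry}=0}\le CM^{-1/2}\,\mathbb E\,p_{\alpha\beta}.$$
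The last inequality holds because the entry is independent of the others and has modulus at most $1$ with probability at least $1/2$. Summing over $\alpha,\beta$ and over the finitely many increments gives $|\frac d{d\vartheta}\mathbb EF|\le CM^{-1/2}$. ∎
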